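# ON INTRINSIC METRIC DIVERGENCES OF PROBABILITY MEASURES

Claude

*Autonomous unpublished manuscript*

We study metrics $F(D_\phi)$ on the set of all probability measures on a nontrivial measurable space, where $D_\phi$ is a $\phi$-divergence and $F$ is strictly increasing. No smoothness is assumed. We prove that either every nonconstant curve has infinite length, or the lengths of all curves are proportional to their $L_r$-Fisher–Rao lengths for a single $r\in[1,\infty]$. Every such $r$ occurs. Up to a constant factor, only two of these metrics are intrinsic: the total variation and the Fisher–Rao distance. This contains the known theorem that the only metric $\phi$-divergences are multiples of the total variation. We also characterize the metrics that are intrinsic up to a bounded factor, and show that a factor close to 1 forces $r$ to be close to 1 or 2.

*Keywords:* metric divergences, Ali–Silvey distances, length metric, total variation, Fisher–Rao distance, regular variation

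*AMS Subject Classification:* 94A17, 62B10, 53B12, 26A12

## 1. INTRODUCTION

Let $\mathbb P$ be the set of all probability measures on a measurable space $(\mathcal X,\mathcal A)$ with $\mathcal A\ne\{\emptyset,\mathcal X\}$. If $P,Q\in\mathbb P$ have densities $f,g$ with respect to $\mu$, their $\phi$-divergence is

$$D_\phi(P,Q)=\int\psi(f,g)\,d\mu,\qquad \psi(x,y)=y\,\phi(x/y).\tag{1}$$

The function $\phi:(0,\infty)\to[0,\infty)$ is convex, vanishes at 1, and is not affine on any neighbourhood of 1. We write $\phi^*(t)=t\phi(1/t)$, define $\phi(0),\phi^*(0)$ as limits, and put $\psi(0,y)=y\phi(0)$, $\psi(x,0)=x\phi^*(0)$, $\psi(0,0)=0$. The choice $\phi(t)=|t-1|$ gives the total variation $V(P,Q)$.

With reference to [1], we call a metric $D$ on $\mathbb P$ an *Ali–Silvey metric* if

$$D(P,Q)=F\big(D_\phi(P,Q)\big)\tag{2}$$

for a strictly increasing $F:[0,\phi(0)+\phi^*(0)]\to[0,\infty)$. The function $F$ need not be continuous, and its domain may be $[0,\infty]$. The metric divergences of Vajda [16] are the case $F(y)=y^\pi$.

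A *curve* is a $V$-continuous map $\gamma:[0,1]\to\mathbb P$. For a metric $d$, possibly taking infinite values, the *length* of $\gamma$ and the *induced distance* are

$$\Lambda_d(\gamma)=\sup_{t_0<\dots<t_N}\sum_j d(\gamma_{t_{j-1}},\gamma_{t_j}),\qquad \hat d(P,Q)=\inf_{\gamma_0=P,\ \gamma_1=Q}\Lambda_d(\gamma).\tag{3}$$

Always $d\le\hat d$, and $d$ is *intrinsic* if $d=\hat d$. We ask which lengths Ali–Silvey metrics can measure, and which divergences can be rescaled into intrinsic metrics.

Since $F$ is injective, the divergence in (2) is symmetric and does not change when $\phi$ is replaced by $(\phi+\phi^*)/2$. *We therefore assume throughout that $\phi=\phi^*$.* Put

$$\Phi(s)=\phi(1-s),\qquad L(s)=\Phi(s)/s,\qquad G=\Phi^{-1}.$$

Then $\Phi$ is convex and strictly increasing on $[0,1]$, $L$ is nondecreasing, $G$ is concave, and for $x\neq y$

$$\psi(x,y)=W\,\Phi\Big(\frac{|x-y|}W\Big)=|x-y|\,L\Big(\frac{|x-y|}W\Big),\qquad W=\max\{x,y\}.\tag{4}$$

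We shall use the following properties.

**(a)** *Comparison with total variation.* We have

$$2\Phi(V/2)\le D_\phi\le\phi(0)V.\tag{5}$$

The upper bound is immediate from (4). For the lower one, replace $W$ by $x+y$ and apply Jensen's inequality with respect to $(P+Q)/2$. In particular, every $D$-continuous path is a curve.

**(b)** *Finite approximation.* Let $\mathcal S=\{S_1,\dots,S_n\}$ be a measurable partition into nonvoid sets, and choose a point in each set. The mixtures of the corresponding Dirac measures form a simplex $\Sigma_n\subset\mathbb P$, on which $D_\phi(x,y)=\sum\psi(x_i,y_i)$. For $0\le\delta<1$ define $T=T_{\mathcal S,\delta}:\mathbb P\to\Sigma_n$ by

$$TP=\big((1-\delta)P(S_i)+\delta/n\big)_{i=1}^n .$$

A $\phi$-divergence is jointly convex, does not increase under restriction to sub-$\sigma$-algebras, and is the supremum of its restrictions to finite partitions [11]. Hence $D_\phi(TP,TQ)\le D_\phi(P,Q)$. If $\phi(0)<\infty$, then $\psi$ is continuous. In that case, for any finitely many pairs $P,Q$, a single $T$ with $\delta>0$ makes the two sides as close as we wish.

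**(c)** *Bernoulli measures.* The space $\mathbb P$ always contains a segment $\Sigma_2$ of measures $B_x=(x,1-x)$. We write

$$\Delta(x,y)=D_\phi(B_x,B_y)=\psi(x,y)+\psi(1-x,1-y).$$

If $\phi(0)<\infty$, then $\Delta(0,x)=x\phi(0)+\Phi(x)$ lies between $\phi(0)x$ and $2\phi(0)x$, and maps $[0,1]$ homeomorphically onto the domain of $F$.

**Example 1.** For $1\le r<\infty$ the normalized Matusita distance

$$M_r(P,Q)=r\Big(\int|f^{1/r}-g^{1/r}|^r\,d\mu\Big)^{1/r}$$

is an Ali–Silvey metric. We also put $M_\infty(P,Q)=\inf\{a\ge 0:e^{-a}Q\le P\le e^aQ\}$, which may be infinite. Both conclusions of **(b)** hold for $M_\infty$ directly from this definition.

We call $\rho_r=\hat M_r$ the *$L_r$-Fisher–Rao distance*. For $1<r<\infty$ its Finsler geometry was studied by Bauer, Le Brigant, Lu and Maor [3]. Its line element is the $r$-th root of the generalized Fisher information $\int|\dot f/f|^rf\,d\mu$ of [15]. The classical cases are

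$$\rho_1=V,\qquad \rho_2(P,Q)=2\arccos\int\sqrt{fg}\,d\mu=4\arcsin\frac{M_2(P,Q)}4\tag{6}$$

(see e.g. [13]), and both are intrinsic Ali–Silvey metrics.

For $r<\infty$,

$$M_r\le\rho_r\le4M_r.\tag{7}$$

Indeed, the segment from $f^{1/r}$ to $g^{1/r}$ consists of nonnegative functions of $L_r$-norm at least $1/2$, so the radial projection to the unit sphere is 4-Lipschitz on it. Further, $T_{\mathcal S,0}$ with $n=2$ retracts $\mathbb P$ onto $\Sigma_2$ without increasing $M_r$. Hence, for $x\le y$,

$$\rho_r(B_x,B_y)=\int_x^y\big(t^{1-r}+(1-t)^{1-r}\big)^{1/r}dt,\tag{8}$$

where the integrand is $1/\min\{t,1-t\}$ if $r=\infty$.

Our questions come from two places in [16]. A remark in its Section 3 leaves room for triangle inequalities stronger than those proved there. The proof of its Theorem A.5 singles out the total variation by showing that the triangle inequality must be an equality at $(P+Q)/2$. We allow an arbitrary scale $F$ and an arbitrary midpoint, and find that exactly one further divergence appears.

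## 2. INTRINSIC METRIC DIVERGENCES

Earlier work deals mainly with powers. Csiszár [7] showed that a metric power requires $\phi(0)<\infty$, and Kafka, Österreicher and Vincze [9] gave a sufficient condition. Österreicher and Vajda [14] and Vajda [16] applied it to the divergences $\mathcal D_\alpha=D_{\phi_\alpha}$, $\alpha\in\mathbb R$, where

$$\phi_\alpha(t)=\frac{\operatorname{sign}\alpha}{1-\alpha}\Big[(t^{1/\alpha}+1)^\alpha-2^{\alpha-1}(t+1)\Big]\tag{9}$$

with limits taken at $\alpha=0,1$. The power $1/\max\{2,\alpha\}$ of $\mathcal D_\alpha$ is a metric. The values $\alpha=-1,0,1,2$ correspond to the Le Cam, total variation, Jensen–Shannon and Hellinger divergences.

Two uniqueness theorems are closest to ours. Khosravifard, Fooladivanda and Gulliver [10] proved that $D_\phi$ itself is a metric only if it is a multiple of $V$. De Ponti [8, Theorem 4] proved that if $\psi^\pi$ is a metric with midpoints on the half-line, then $\psi$ is a multiple of $|x^\pi-y^\pi|^{1/\pi}$. In his theorem $F$ is a prescribed power and the total mass is free, so every exponent occurs.

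It is also classical that a smooth $\phi$ with $\phi''(1)>0$ yields the Fisher information to second order, and that Fisher's is the only invariant Riemannian metric up to a factor [6, 2]. These results assume a quadratic infinitesimal structure. In our main theorem the infinitesimal structure is derived from the triangle inequality.

**Theorem 1.** Let $D=F(D_\phi)$ be an Ali–Silvey metric on $\mathbb P$.

**(i)** The limit

$$c=\lim_{h\downarrow0}\frac{F(\phi(1-h))}h\tag{10}$$

exists in $(0,\infty]$. If $c=\infty$, then every nonconstant curve has infinite length.

**(ii)** If $c<\infty$, then $\phi(0)<\infty$, $F$ is continuous, and there is $r\in[1,\infty]$, called the *order* of $D$, such that

$$\lim_{y\downarrow0}\frac{F(\lambda y)}{F(y)}=\lambda^{1/r}\quad\text{for all }\lambda>0.\tag{11}$$

Moreover, $\Lambda_D(\gamma)=c\,\Lambda_{M_r}(\gamma)$ for every curve $\gamma$, so that $\hat D=c\rho_r$.

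**(iii)** The metric $D$ is intrinsic if and only if it is a positive multiple of

$$V(P,Q)\qquad\text{or}\qquad\arccos\int\sqrt{fg}\,d\mu .$$

In these cases $\phi(t)$ is a multiple of $|t-1|$ or of $(\sqrt t-1)^2$, respectively.

**Example 2.** Suppose that $D_\phi$ itself is a metric. For $P_t=(1-t)P+tQ$, joint convexity gives $D_\phi(P_s,P_t)\le|t-s|D_\phi(P,Q)$, so $D_\phi$ is intrinsic. By (11) its order is 1, and hence $D_\phi=cV$. This is the theorem of [10].

**Example 3.** For $\alpha\neq0$, the second derivative

$$\phi_\alpha''(t)=|\alpha|^{-1}(1+t^{1/\alpha})^{\alpha-2}\,t^{1/\alpha-2}\tag{12}$$

is positive, and it is proportional to $t^{-3/2}$ only for $\alpha=2$. Thus $\mathcal D_\alpha$ can be rescaled into an intrinsic metric exactly when $\alpha\in\{0,2\}$. In particular, no strictly increasing function of the Jensen–Shannon or Le Cam divergence is an intrinsic metric, even on a two-point space.

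## 3. SUPPLEMENT AND PROOF OF THEOREM 1

The next theorem relates the order to the metric powers of [16] and describes the metrics that are nearly intrinsic. We write $u\asymp v$ if $C^{-1}v\le u\le Cv$ for a constant $C$.

**Theorem 2.** Let $D=F(D_\phi)$ be an Ali–Silvey metric on $\mathbb P$.

**(i)** If $c<\infty$ and the order $r$ is finite, then $\psi^{1/r}$ is a metric on $[0,\infty)$, and $1/r$ is the largest $\pi$ for which $D_\phi^\pi$ is a metric on $\mathbb P$. If $r=1$, then $\phi(t)=\phi(0)|t-1|$.

**(ii)** Every $r\in[1,\infty]$ is the order of some Ali–Silvey metric. An example of order $\infty$ is

$$D=\frac4{\ln(2/D_\phi)},\qquad \phi(t)=\phi^*(t)=e^{-4/(1-t)}\quad(0<t<1).\tag{13}$$

No power of this divergence is a metric.

**(iii)** There is $K<\infty$ with $\hat D\le KD$ if and only if, for some $r\in[1,\infty)$, we have $\phi(t)\asymp(1-t)^r$ on $[0,1]$ and $F(y)\asymp y^{1/r}$ on the domain of $F$. This $r$ is then the order of $D$.

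**(iv)** For each $\eta>0$ there is $K>1$, depending only on $\eta$, such that $\hat D\le KD$ implies $\min\{|r-1|,|r-2|\}<\eta$.

*Proof of Theorem 1.* **(i)** Fix a point $a$ in the relative interior of $\Sigma_n$, and for small $v\in\mathbb R^n$ put

$$E_a(v)=\sum_i a_i\,\Phi(|v_i|/a_i).$$

Let $0<\theta<1$. If $x,y\in\Sigma_n$ are sufficiently close to $a$, then $\theta a_i\le\max\{x_i,y_i\}\le a_i/\theta$. Formula (4) and the monotonicity of $L$ then give

$$E_a\big(\theta(x-y)\big)\le D_\phi(x,y)\le E_a\big((x-y)/\theta\big).\tag{14}$$

Fix $v\ne0$ with $\sum v_i=0$. For small $H,h>0$, divide the segment from $a$ to $a+Hv/\theta$ into $N=\lceil H/(\theta^2h)\rceil$ equal parts. By (14) and the triangle inequality, $F(E_a(Hv))\le N F(E_a(hv))$. Letting $h\downarrow0$ gives

$$0<\frac{F(E_a(Hv))}H\le\theta^{-2}\liminf_{h\downarrow0}\frac{F(E_a(hv))}h .$$

Take the upper limit as $H\downarrow0$ and then let $\theta\uparrow1$. It follows that $F(E_a(hv))/h$ has a limit in $(0,\infty]$.

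We apply this to $a=(p,q)$ and $v=(p,-p)$, where $0<p\le1/2$ and $q=1-p$. Then $E_a(hv)$ equals

$$A_p(h)=p\,\Phi(h)+q\,\Phi(ph/q)=ph\big[L(h)+L(ph/q)\big].\tag{15}$$

Thus $F(A_p(h))/h$ has a limit for every such $p$. Since $A_{1/2}=\Phi$, the limit (10) exists.

By (5), $D\ge F(\Phi(V/2))$. If $c=\infty$, then $D/V\to\infty$ uniformly as $V\downarrow0$. Using fine partitions in (3), we get $\Lambda_D(\gamma)\ge C\Lambda_V(\gamma)$ for every $C$. This proves (i).

**(ii)** Let $c<\infty$. Then $F(y)\sim cG(y)$ as $y\downarrow0$, and in particular $F(0+)=0$. By the preceding step, $G(A_p(h))/h$ has a limit for every $p\in(0,1/2]$. Theorem A.1 now gives (11) for $G$, and hence for $F$. The convergence is locally uniform in $\lambda>0$, since the functions are monotone and the limit is continuous.

*Boundedness and continuity.* We adapt the idea of [7]. For $x,y\le1/2$, (4) gives $\psi(1-x,1-y)\le L(1/2)|x-y|$. Suppose that $\phi(0)=\infty$, and fix $s\in(0,1)$. Choose $t\in(0,1)$ so small that $\varepsilon=1/\phi(t)$ satisfies $\varepsilon\le1/2$ and $\varepsilon(\phi(s)+L(1/2))\le s$. Then

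$$\Delta(\varepsilon,\varepsilon s)\le s,\qquad\Delta(\varepsilon s,\varepsilon st)\le2s,\qquad\Delta(\varepsilon,\varepsilon st)\ge\varepsilon\phi(st)\ge1 .$$

So $F(1)\le2F(2s)$ for all $s\in(0,1)$, which contradicts $F(0+)=0$. Therefore $\phi(0)<\infty$. The triangle inequality and (5) give

$$|F(\Delta(0,x))-F(\Delta(0,y))|\le F(2\phi(0)|x-y|),$$

so $F$ is continuous by **(c)**.

*The line element.* For $a$ as in (i), put $\|v\|_{a,r}=(\sum a_i|v_i/a_i|^r)^{1/r}$, interpreted as $\max_i|v_i|/a_i$ when $r=\infty$. We claim that

$$F(E_a(v))\sim c\,\|v\|_{a,r}\quad\text{as }v\to0.\tag{16}$$

Write $h=\max_i|v_i|/a_i$ and $s_i=|v_i|/(a_ih)\in[0,1]$. Then $E_a(v)=\lambda\Phi(h)$, where

$$\lambda=\sum_i a_i\frac{\Phi(hs_i)}{\Phi(h)}\in[\min_i a_i,\,1].$$

By (10) and the locally uniform convergence in (11), $F(E_a(v))\sim ch\lambda^{1/r}$. For $r=\infty$ this is (16). For $r<\infty$, Theorem A.1 gives $\lambda=\sum a_is_i^r+o(1)$, and (16) follows again.

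Since $\theta$ in (14) is arbitrary, we obtain $D(x,y)\sim c\|x-y\|_{a,r}$ as $x,y\to a$ with $x\ne y$. The mean value theorem gives $M_r(x,y)\sim\|x-y\|_{a,r}$. Consequently $D/M_r\to c$ as $V\downarrow0$, uniformly on compact subsets of the relative interior of $\Sigma_n$. Thus $\Lambda_D=c\Lambda_{M_r}$ for all curves in that interior.

*General curves.* Each sum in (3) involves finitely many pairs. Hence **(b)** and the continuity of $F$ give

$$\Lambda_d(\gamma)=\sup_{\mathcal S,\ \delta>0}\Lambda_d(T_{\mathcal S,\delta}\gamma)\qquad\text{for } d=D\text{ and }d=M_r.$$

Each curve on the right lies in the relative interior of a simplex. This proves (ii).

**(iii)** Sufficiency was noted in (6). For necessity we first record a limit that is valid whenever $c$ and $r$ are finite. Put $\kappa=L(0+)$. By (4), $\Delta(\varepsilon x,\varepsilon y)/\varepsilon\to\psi(x,y)+\kappa|x-y|$ for all $x,y\ge0$. Therefore (11) gives

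$$\lim_{\varepsilon\downarrow0}\frac{D(B_{\varepsilon x},B_{\varepsilon y})}{F(\varepsilon)}=\big(\psi(x,y)+\kappa|x-y|\big)^{1/r},\tag{17}$$

and the right-hand side satisfies the triangle inequality.

If $\kappa>0$, then $F(y)\sim cy/\kappa$, so $r=1$. If $r=1$, the triangle inequality at the points $0<t<1$ gives $\phi(t)\ge(1-t)\phi(0)$. Convexity gives the reverse inequality. Hence

$$r>1\ \Longrightarrow\ \kappa=0,\qquad\quad r=1\ \Longrightarrow\ \phi(t)=\phi(0)|t-1|.\tag{18}$$

Now suppose that $\hat D\le KD$, allowing any $K\ge1$ for later use. Then $c<\infty$ by (i), and $r<\infty$ because $\rho_\infty(B_0,B_1)=\infty$. By (ii),

$$c\rho_r/K\le D\le c\rho_r.\tag{19}$$

Let $r>1$. By (8), $\rho_r(B_{\varepsilon x},B_{\varepsilon y})\sim r\varepsilon^{1/r}|x^{1/r}-y^{1/r}|$. Apply (19) to the numerator and denominator of $D(B_{\varepsilon x},B_{\varepsilon y})/D(B_0,B_\varepsilon)$, and let $\varepsilon\downarrow0$ using (17) and (18). The result is

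$$K^{-1}|x^{1/r}-y^{1/r}|\le\big(\psi(x,y)/\phi(0)\big)^{1/r}\le K|x^{1/r}-y^{1/r}|.\tag{20}$$

Integrating the $r$-th powers gives $K^{-1}M_r\le r(D_\phi/\phi(0))^{1/r}\le KM_r$. Since $F$ is increasing, this and (19) yield

$$M_r(P,Q)\ge K^2M_r(P',Q')\quad\Longrightarrow\quad K\rho_r(P,Q)\ge\rho_r(P',Q').\tag{21}$$

If $D$ is intrinsic, we may take $K=1$. For $r>1$, (21) then contradicts Theorem A.3 unless $r=2$. So $D=c\rho_1$ or $D=c\rho_2$, and the form of $\phi$ follows from (18) or (20). □

*Proof of Theorem 2.* **(i)** By (17) and (18), $\psi^{1/r}$ is a metric and the assertion for $r=1$ holds. Minkowski's inequality shows that $D_\phi^{1/r}$ is a metric.

Let $\pi>1/r$. By Theorem A.1, the ratio of consecutive terms of the sequence $2^j\Phi(2^{-j})^\pi$ tends to $2^{1-\pi r}<1$. The sequence therefore tends to zero, and Theorem 1(i) shows that $D_\phi^\pi$ is not a metric.

**(ii)** For $r<\infty$ take $D=M_r$. In (13) we have $\Phi(s)=e^{-4/s}$, which is convex on $[0,1]$. So $\phi$ is convex on each side of its minimum at 1, and hence convex. With $G(u)=4/\ln(1/u)$ for $0<u<1$ and $G(0)=0$, we have $D=G(D_\phi/2)$. Clearly (10) and (11) hold with $c=1$ and $r=\infty$. Also $\Phi(h)^\pi/h\to0$ for every $\pi>0$, so no power is a metric. It remains to prove the triangle inequality for $D$.

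Let $P,Q,R$ have densities $f,g,k$, and let $\bar k$ be the pointwise median of these three functions. Put $W=\max\{f,g\}$ and $b=\int W\,d\mu\in[1,2]$. Under the probability measure $W\,d\mu/b$, consider the random variables

$$X=|f-\bar k|/W,\qquad Y=|\bar k-g|/W .$$

Then $X+Y=|f-g|/W\le1$, so $\mathbb E\,\Phi(X+Y)=D_\phi(P,Q)/b$. Since $\bar k\le W$ and $\bar k$ lies between $f$ and $k$, (4) and convexity give

$$W\Phi(X)\le\psi(f,\bar k)\le\psi(f,k).$$

Likewise $W\Phi(Y)\le\psi(k,g)$. Theorem A.2 now yields

$$G\big(D_\phi(P,Q)/b\big)\le G\big(D_\phi(P,R)/b\big)+G\big(D_\phi(R,Q)/b\big).$$

Finally, $G(y/2)=\omega(G(y/b))$, where $\omega(u)=u/(1+\beta u)$ and $\beta=\frac14\ln(2/b)\ge0$. As $\omega$ is increasing and subadditive, the triangle inequality for $D$ follows.

**(iii)** If $\hat D\le KD$, then (19) holds with $r<\infty$. By (8), $\rho_r(B_0,B_x)\asymp x^{1/r}$ on $[0,1]$, so **(c)** gives $F(y)\asymp y^{1/r}$. Then (10) and $\phi(0)<\infty$ give $\Phi(h)\asymp h^r$ on $[0,1]$.

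Conversely, $1-t\asymp1-t^{1/r}$ on $[0,1]$, so the stated conditions imply $D\asymp M_r$. By (7), $\hat D\asymp\rho_r\asymp D$.

**(iv)** Otherwise there are Ali–Silvey metrics, possibly on different spaces, with constants $K_j\to1$ and finite orders $r_j\to r\in(1,\infty]\setminus\{2\}$. Take the two pairs of Bernoulli measures that Theorem A.3 provides for this $r$. For fixed $x,y\in(0,1)$, both $M_s(B_x,B_y)$ and $\rho_s(B_x,B_y)$ are continuous in $s\in[1,\infty]$ and do not depend on the space. For large $j$, these pairs therefore violate (21) with $r_j$ and $K_j$. □

**Remark 1.** Every Ali–Silvey metric is complete. If $F(0+)>0$, this is trivial. If $F(0+)=0$, the boundedness argument above applies, and (5) makes $D$ uniformly equivalent to $V$. A complete metric in which every pair has a midpoint is intrinsic [5, Theorem 2.4.16]. Hence, apart from the two cases of Theorem 1(iii), there are always $P,Q$ for which no $R$ satisfies $D(P,R)=D(R,Q)=D(P,Q)/2$.

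**Example 4.** The change of exponent at $\alpha=2$ in the family (9) has a meaning that does not depend on the use of powers: *some Ali–Silvey metric $F(\mathcal D_\alpha)$ admits a nonconstant curve of finite length if and only if $\alpha\le2$.*

For $\alpha=0$ take $V$. For $\alpha\ne0$, (12) gives $\phi_\alpha(1-h)\sim2^{\alpha-3}h^2/|\alpha|$, so the only possible order is 2. If $\alpha\le2$, the metric $\sqrt{\mathcal D_\alpha}$ of [16] has $c<\infty$ and induces the distance $(2^{\alpha-3}/|\alpha|)^{1/2}\rho_2$. If $\alpha>2$ and $c<\infty$, then Theorem 2(i) at the points $0<t<1$ would give

$$\phi_\alpha(0)-\phi_\alpha(t)\le2\phi_\alpha(0)\sqrt t .$$

This fails for small $t$, since the left-hand side is asymptotic to $\frac\alpha{\alpha-1}t^{1/\alpha}$.

## APPENDIX

We prove the three auxiliary results used in Section 3.

**Theorem A.1.** Let $\Phi$ be convex, continuous and strictly increasing on $[0,1)$, with $\Phi(0)=0$ and inverse $G$. Define $A_p$ by (15), and suppose that

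$$m(p)=\lim_{h\downarrow0}G(A_p(h))/h$$

exists for every $p\in(0,1/2]$. Then there is $r\in[1,\infty]$ such that $G(\lambda y)/G(y)\to\lambda^{1/r}$ as $y\downarrow0$, for all $\lambda>0$. If $r<\infty$, then also $\Phi(hs)/\Phi(h)\to s^r$ as $h\downarrow0$, uniformly in $s\in[0,1]$.

*Proof.* For $0<r<\infty$, the pointwise limit relations for $G$ and $\Phi$ are equivalent, by the inversion rule for regularly varying functions [4, Theorem 1.5.12]. Uniformity follows from monotonicity. Convexity gives $\Phi(2ph)\le A_p(h)\le\Phi(h)$, so $2p\le m(p)\le1$. We distinguish two cases.

*Case 1: $m(p)/p$ is unbounded.* Given $\eta\in(0,1)$, choose $p$ with $2p<\eta\,m(p)$. For small $h$ we have $ph/q\le\eta\,G(A_p(h))$, and so $\Phi(ph/q)\le\eta A_p(h)$ by convexity. Hence $p\Phi(h)\ge(1-\eta)A_p(h)$. By (15), $A_p(h)/p$ is nondecreasing in $p$. Thus, for $0<\lambda<1$,

$$(1-\eta)\lambda A_p(h)\le\lambda p\,\Phi(h)\le A_{\lambda p}(h)\le\lambda A_p(h).$$

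Apply the concave function $G$, divide by $G(A_p(h))$, and let $h\downarrow0$. Since $A_p(h)$ takes all small positive values,

$$(1-\eta)\limsup_{y\downarrow0}\frac{G(\lambda y)}{G(y)}\le\frac{m(\lambda p)}{m(p)}\le\liminf_{y\downarrow0}\frac{G(\lambda y)}{G(y)} .$$

As $\eta$ is arbitrary, the limit exists. It lies in $[\lambda,1]$ and is multiplicative and monotone in $\lambda$. So it equals $\lambda^{1/r}$ for some $r\in[1,\infty]$. Taking reciprocals covers $\lambda>1$.

*Case 2: $m(p)<Cp$ for all $p$ and some $C>2$.* For each $p$ and small $h$ we have $p\Phi(h)\le\Phi(Cph)$, that is, $L(h)\le CL(Cph)$. Hence, for every fixed $x>0$, the ratio $L(xh)/L(h)$ lies in $[1/C,C]$ when $h$ is small.

It follows that any sequence $h_j\downarrow0$ has a subsequence along which the convex functions $\Phi(h_jx)/\Phi(h_j)$ converge locally uniformly on $(0,\infty)$. Write the limit as $x\,\ell(x)$. Then $\ell$ is continuous and nondecreasing, $1/C\le\ell\le C$, and $\ell(1)=1$.

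Divide the identity $A_p(h_jx)=\Phi\big((m(p)+o(1))h_jx\big)$ by $x\Phi(h_j)$ and pass to the limit:

$$p\big[\ell(x)+\ell(px/q)\big]=m(p)\,\ell\big(m(p)x\big).$$

Letting $x\downarrow0$ gives $m(p)=2p$. With $x=y/p$ the equation becomes

$$\ell(y/p)+\ell(y/q)=2\ell(2y).$$

Letting first $p\downarrow0$ and then $y\downarrow0$ gives $\ell(\infty)=\ell(0+)$, so $\ell\equiv1$. As the sequence was arbitrary, $\Phi(hx)/\Phi(h)\to x$, and the theorem holds with $r=1$. □

The next statement is an instance of Matkowski's extension of Minkowski's inequality to non-power functions on probability spaces [12]. We include the concavity argument for completeness.

**Theorem A.2.** Let $\Phi(s)=e^{-4/s}$ for $s>0$, $\Phi(0)=0$, and $G=\Phi^{-1}$. Random variables $X,Y$ with values in $[0,1]$ satisfy

$$G\big(\mathbb E\,\Phi(X+Y)\big)\le G\big(\mathbb E\,\Phi(X)\big)+G\big(\mathbb E\,\Phi(Y)\big).$$

*Proof.* By Jensen's inequality, it suffices to show that the continuous function $\Phi(G(u)+G(v))$ is concave on $[0,e^{-4}]^2$. For $0<s<2$ put

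$$\zeta(s)=\frac{\Phi'(s)}{\Phi''(s)}=\frac{s^2}{4-2s}.$$

Since $\zeta(s)/s$ increases, $\zeta(s+t)\ge\zeta(s)+\zeta(t)$ whenever $s+t<2$. Along a line in the open square, write $s=G(u)$ and $t=G(v)$. The second derivative of $\Phi(s+t)$ along the line is

$$\Phi'(s+t)\left[\frac{(\dot s+\dot t)^2}{\zeta(s+t)}-\frac{\dot s^2}{\zeta(s)}-\frac{\dot t^2}{\zeta(t)}\right],$$

which is nonpositive by the Cauchy–Schwarz inequality. □

**Theorem A.3.** If $r\in(1,\infty]$ and $r\ne2$, then there are $x,y,x',y'\in(0,1)$ such that

$$M_r(B_x,B_y)>M_r(B_{x'},B_{y'})\qquad\text{and}\qquad\rho_r(B_x,B_y)<\rho_r(B_{x'},B_{y'}).$$

*Proof.* For $r=\infty$ take $(x,y)=(1/7,1/2)$ and $(x',y')=(1/4,3/4)$. The first pair has $M_\infty=\rho_\infty=\ln(7/2)$. The second has $M_\infty=\ln3$ and $\rho_\infty=\ln4$.

Let $r<\infty$. The map $B_x\mapsto(x^{1/r},(1-x)^{1/r})$ identifies $M_r/r$ and $\rho_r/r$ with the chord length and arc length, in the $\ell_r$ norm, on the graph of $(1-z^r)^{1/r}$. Put

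$$u(z)=z^{r-1}(1-z^r)^{1/r-1},\qquad J(u)=(1+u^r)^{1/r},$$

so that $u$ is the absolute slope of the graph. Over the interval $[z_0,z_0+h]$, the arc length $\sigma$ and the chord length $\chi$ are

$$\sigma=\int_{z_0}^{z_0+h}J(u(z))\,dz,\qquad\chi=h\,J\Big(\frac1h\int_{z_0}^{z_0+h}u(z)\,dz\Big).$$

At $z_0=1/2$ we have $u'(z_0)>0$ and $J''(u(z_0))>0$. Taylor's formula gives, as $h\downarrow0$,

$$\sigma-\chi\sim\frac{J''(u(z_0))\,u'(z_0)^2}{24}\,h^3\sim C_1\sigma^3,\qquad C_1>0 .$$

At $z_0=0$ we use $u(z)\sim z^{r-1}$, $J(u)-1\sim u^r/r$ and $\sigma\sim h$ to obtain

$$\sigma-\chi\sim C_0\,\sigma^{r(r-1)+1},\qquad C_0=\frac1r\left[\int_0^1t^{r(r-1)}dt-\Big(\int_0^1t^{r-1}dt\Big)^r\right].$$

Here $C_0>0$ by the strict Jensen inequality.

The two exponents agree only if $r(r-1)=2$, that is, $r=2$. For $r\ne2$ we therefore find two arcs of equal length whose chords differ. Slightly lengthening the arc with the shorter chord gives both strict inequalities. By continuity, they persist when the endpoint $0$ is moved slightly into $(0,1)$. □

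## REFERENCES

[1] S. M. Ali and S. D. Silvey: A general class of coefficients of divergence of one distribution from another. *J. Roy. Statist. Soc. Ser. B* 28 (1966), 131–142.

[2] M. Bauer, M. Bruveris, and P. W. Michor: Uniqueness of the Fisher–Rao metric on the space of smooth densities. *Bull. London Math. Soc.* 48 (2016), 499–506.

[3] M. Bauer, A. Le Brigant, Y. Lu, and C. Maor: The $L^p$-Fisher–Rao metric and Amari–Čencov $\alpha$-connections. arXiv:2306.14533.

[4] N. H. Bingham, C. M. Goldie, and J. L. Teugels: *Regular Variation.* Cambridge University Press, Cambridge 1987.

[5] D. Burago, Yu. Burago, and S. Ivanov: *A Course in Metric Geometry.* American Mathematical Society, Providence 2001.

[6] N. N. Čencov: *Statistical Decision Rules and Optimal Inference.* American Mathematical Society, Providence 1982.

[7] I. Csiszár: On topological properties of $f$-divergences. *Studia Sci. Math. Hungar.* 2 (1967), 329–339.

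[8] N. De Ponti: Metric properties of homogeneous and spatially inhomogeneous $F$-divergences. arXiv:1902.06305.

[9] P. Kafka, F. Österreicher, and I. Vincze: On powers of $f$-divergences defining a distance. *Studia Sci. Math. Hungar.* 26 (1991), 415–422.

[10] M. Khosravifard, D. Fooladivanda, and T. A. Gulliver: Confliction of the convexity and metric properties in $f$-divergences. *IEICE Trans. Fundamentals* E90-A (2007), 1848–1853.

[11] F. Liese and I. Vajda: On divergences and informations in statistics and information theory. *IEEE Trans. Inform. Theory* 52 (2006), 4394–4412.

[12] J. Matkowski: The converse of the Minkowski's inequality theorem and its generalization. *Proc. Amer. Math. Soc.* 109 (1990), 663–675.

[13] A. Mielke: Some notes on the Hellinger distance and various Fisher–Rao distances. arXiv:2510.02537.

[14] F. Österreicher and I. Vajda: A new class of metric divergences on probability spaces and its applicability in statistics. *Ann. Inst. Statist. Math.* 55 (2003), 639–653.

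[15] I. Vajda: $\chi^\alpha$-divergence and generalized Fisher's information. In: *Trans. Sixth Prague Conference on Information Theory*, Academia, Prague 1973, pp. 873–886.

[16] I. Vajda: On metric divergences of probability measures. *Kybernetika* 45 (2009), 885–900.
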